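\documentclass{article}
\usepackage[a4paper, margin=0.8in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{booktabs}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\risk}{\mathcal{R}}
\newcommand{\xb}{\mathbf{x}}
\newcommand{\sbb}{\mathbf{s}}
\newcommand{\nb}{\mathbf{n}}
\newcommand{\eb}{\mathbf{e}}
\newcommand{\Jb}{\mathbf{J}}
\newcommand{\cs}{\mathsf{c}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\title{The price of unknown noise levels in multi-view ICA}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In adaptive multi-view ICA, every view mixes the same sources, corrupted by Gaussian noise whose level depends on the view and on the source.
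Optimal inference weights the views by their precisions, which must be learned together with the mixing matrices.
We determine what learning them costs.
Let $r^{(q)}$ be the error on a source of an oracle that knows all parameters but is denied the $q$ best views of that source.
From $n$ samples, a polynomial-time algorithm fuses the views with error $r^{(0)}+O(\min\{r^{(1)},r^{(2)}/n\})$, up to one common mixing matrix.
A matching lower bound holds near every noise profile.
Noise levels may be arbitrarily small, most of them may be arbitrarily large, and the sources need not be independent.
Neither the constants nor the required sample size depend on the number of views, although each view brings new parameters.
Lastly, when the noise levels are bounded and diverse, we also remove the common mixing.
Arbitrary sources are then separated from a fixed number of samples as the number of views grows, within a factor $1+O(1/n)$ of the oracle error.
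\end{abstract}

\section{Introduction}

When many recordings carry the same signals, some of them are much cleaner than others.
In a group neuroimaging study, a subject may give an excellent measurement of one brain response and a useless measurement of another.
\citet{avica} describe this situation with Adaptive multiView ICA (AVICA), a model with one mixing matrix per view and one noise level per view and source.
They show that the minimum mean square error (MMSE) estimate of a source is a function of the precision-weighted average of the unmixed views, and they plug maximum likelihood estimates into this formula.

The formula is optimal when the parameters are known. Whether its accuracy can be reached from data is left open, and standard asymptotics does not settle the question, for two reasons.
First, the number of parameters grows with the number $m$ of views, which is $496$ in their MEG experiment.
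With $n$ samples the parameters of a view are known only to accuracy $n^{-1/2}$, whereas the oracle error tends to zero with $m$.
This is an incidental parameter problem in the sense of \citet{neyman}.
Second, weighting matters most when the noise levels span many orders of magnitude.
The noise of a very clean view is then hard to measure, because everything it can be compared with is noisier.
AVICA excludes this regime by requiring every weight to be at least $\mu^2=10^{-3}$.

In this paper, we find the cost of not knowing the parameters, for any number of views and with no lower bound on the noise levels or on the weights.
It is the smaller of two quantities: the oracle error without the best view, and $1/n$ times the oracle error without the two best views.
We give an algorithm that pays this price (Theorem~\ref{thm:upper}) and prove that no method pays less (Theorem~\ref{thm:lower}).
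These two results concern the fusion of the views, which leaves one common mixing matrix undetermined.
We then show that diverse noise levels determine this matrix accurately enough for the sources themselves to be estimated at the oracle error (Theorem~\ref{thm:sep}).
With equal noise levels this is impossible as soon as $m\gg n$.

\section{Optimal inference with unknown noise levels}

\textbf{Notation} We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, $\preceq$ for the order on symmetric matrices, and $\|v\|_\Theta^2=v^\top\Theta v$.
Below, $k$ is the number of sources, $B\ge1$ is a constant in the hypotheses and $\alpha\in(0,1)$ is a failure probability.
The letter $C$ denotes a quantity, varying from line to line, that is at most a universal power of $2kB/\alpha$.
\emph{It never depends on $m$, $n$, the mixing matrices or the noise levels.}
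A scalar or matrix is $O(x)$ if its norm is at most $Cx$.

\subsection{Model and risk}

We observe $n$ samples of
\begin{equation}\label{eq:model}
\xb^i=A^i(\sbb+\nb^i),\qquad \nb^i\sim\mathcal N(0,\Sigma^i),\qquad i=1,\dots,m .
\end{equation}
The matrices $A^i\in\RR^{k\times k}$ are invertible, and the noise is independent across views and samples.
The source values are deterministic. Random sources independent of the noise are covered by conditioning.
We cut the samples into four batches of size $\lfloor n/4\rfloor$ and make three hypotheses.
\begin{itemize}
\item[(H1)] In each batch, the empirical second moment matrix of the sources has its eigenvalues in $[1/B,B]$.
\item[(H2)] For every view, $\Sigma^i\succeq B^{-1}\diag(\Sigma^i)\succ0$.
\item[(H3)] At least $\max\{3,m/B\}$ views are \emph{regular}, meaning that $\Sigma^i\preceq BI$. We are not told which ones.
\end{itemize}
For $B\ge2$, i.i.d.\ standardized sources with bounded fourth moments satisfy (H1) with probability $1-O(1/n)$.
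In AVICA the $\Sigma^i$ are diagonal, so (H2) is automatic. In general it bounds the correlations of the noise but not its levels.

A \emph{filter} is a family $L=(L^1,\dots,L^m)$ of $k\times k$ matrices. On a new sample it returns
\[
\sum_iL^i\xb^i=M_L(\sbb+\eb_L),\qquad M_L=\sum_iL^iA^i .
\]
The output is thus a single view with Gaussian noise $\eb_L$.
The \emph{risk} $\risk_j(L)$ on source $j$ is the variance of the $j$-th entry of $\eb_L$, and is infinite if $M_L$ is singular.
It is minimized for all $j$ by the oracle filter $L^i=(\Sigma^i)^{-1}(A^i)^{-1}$, whose risk is
\[
\risk_j^*=(T^{-1})_{jj},\qquad T=\sum_i(\Sigma^i)^{-1}.
\]
After normalization, the oracle output is the weighted average $\tilde\sbb$ of \citet{avica}, and it is sufficient for $\sbb$.
The \emph{regret} $\risk_j(L)-\risk_j^*$ equals the mean square distance between $s_j+e_{L,j}$ and $\tilde s_j$.
It therefore also bounds the excess error after the MMSE shrinkage of AVICA, up to the squared Lipschitz constant of that shrinkage.

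\subsection{The price of adaptation}

Let $\tau^i_j=1/\Sigma^i_{jj}$, and sort these precisions as $\tau_j^{(1)}\ge\dots\ge\tau_j^{(m)}$, separately for each source. Define
\begin{equation}\label{eq:price}
r_j^{(q)}=\Big(\sum_{i>q}\tau_j^{(i)}\Big)^{-1},\qquad
\rho_j=\min\Big\{r_j^{(1)},\ \frac{r_j^{(2)}}{n}\Big\}.
\end{equation}
For diagonal noise, $r_j^{(0)}=\risk_j^*$, and $r_j^{(q)}$ is the oracle risk without the $q$ best views of source $j$.

\begin{theorem}[Upper bound]\label{thm:upper}
Assume (H1)--(H3) and $n\ge C$. With probability at least $1-\alpha$, Algorithm~\ref{algo} returns a filter $\hat L$ such that
\[
\risk_j(\hat L)\le\risk_j^*+C\rho_j\qquad\text{for all } j .
\]
Its loops make at most $C\log(m+\sum_{i,j}\tau_j^i)$ passes over the data. The other steps are standard linear algebra and one semidefinite program of size at most $C$.
\end{theorem}

The next result shows that $\rho_j$ is the right order near every noise profile, even if the mixing matrices and the source density are known.
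It covers Gaussian sources and the prior of AVICA, which is the equal mixture of $\mathcal N(0,\frac12)$ and $\mathcal N(0,\frac32)$.

\begin{theorem}[Lower bound]\label{thm:lower}
There is $c>0$, depending only on $B$, with the following property.
Let $A^i=I$, and let the source values be i.i.d., each the sum of an $\mathcal N(0,\frac12)$ variable and an independent variable.
Fix $n\ge1$, a source $j$, and diagonal matrices $\Sigma^i$ satisfying (H3).
For every estimator $\hat L$, the noise levels of source $j$ can be changed to values $\Sigma'^{\,i}_{jj}$ with
\begin{equation}\label{eq:nbhd}
|\Sigma'^{\,i}_{jj}-\Sigma^i_{jj}|\le\tfrac12\max\{\Sigma^i_{jj},r_j^{(1)}\}\qquad\text{for all } i,
\end{equation}
so that in the new model $\risk_j(\hat L)\ge\risk^*_j+c\rho_j$ with probability at least $1/4$.
Such a change alters $\rho_j$ by a factor of at most $2$.
\end{theorem}

The proofs are in appendices~\ref{app:upper} and~\ref{app:lower}.
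For fixed $k$ and $B$, and in this local minimax sense, the regret can be made negligible with respect to $r_j^{(0)}$ exactly when $r_j^{(2)}=o(nr_j^{(0)})$.
Moreover, a bounded number of samples always suffices to match, up to a constant, the oracle that has lost its best view.

\subsection{Learning the filter}

The algorithm first merges all but boundedly many views, at a relative cost $O(1/n)$. It then solves the remaining small problem.
Let $S$ and $X^i$ be the matrices whose columns are the sources and the observations of the first batch.
Let $\Pi_i$ be the orthogonal projector onto the row space of $X^i$, and $Q$ the projector onto the orthogonal complement of the row space of $S$.

\paragraph{Pilot time courses}
To measure the noise of a view we need a reference that is cleaner than this view in every direction.
A \emph{pilot} is a matrix $\Phi$ of the same shape as $S$, scaled so that its error satisfies $\|\Phi Q\|\le1$. A larger pilot is therefore a more accurate one.
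For a set $J$ of views, let
\begin{equation}\label{eq:weights}
W_i=\big(I+\Phi(I-\Pi_i)\Phi^\top\big)^{-1},\qquad h(\Phi)=\sum_{i\in J}\tr W_i .
\end{equation}
The number $h(\Phi)$ is a soft count of the views that are as accurate as the pilot in some direction.
As long as it is large, averaging can improve the pilot.

Put $\theta=1/(96B^3)$. We start from $\Phi_0=2\theta^{-1/2}U$, where the rows of $U$ are $k$ leading orthonormal eigenvectors of $\sum_{i\in J}\Pi_i$.
While $h(\Phi)$ exceeds a threshold $K$, we update
\begin{equation}\label{eq:update}
\tilde\Phi=\Big(1-\frac1{2k}\Big)\Phi+\frac{3}{\theta\,h(\Phi)}\sum_{i\in J}W_i\Phi\Pi_i,
\qquad
\Phi\leftarrow R^\top\begin{bmatrix}\tilde\Phi\\ \Phi_0\end{bmatrix}.
\end{equation}
Here $R$ holds $k$ leading left singular vectors of the stacked matrix. Ties in spectral decompositions are broken uniformly at random.
Each pass will be shown to at least double the volume spanned by the pilot while keeping its error below $1$.

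\begin{proposition}[Pilot]\label{prop:pilot}
Assume (H1), (H2), $n\ge C$, $|J|\ge C$, and that at least $|J|/(4B)$ views of $J$ are regular.
For a suitable $K\le C$, with probability at least $1-\alpha$, iteration~\eqref{eq:update} stops within $C\log(m+\sum_{i,j}\tau^i_j)$ passes.
Its output satisfies $\|\Phi Q\|\le1$, $\Phi\Phi^\top\succeq4I$ and $h(\Phi)\le K$.
\end{proposition}

\paragraph{Merging the light views}
We assign the views independently and uniformly to $G\ge3$ groups $J_1,\dots,J_G$ and compute one pilot per group.
The views of group $g$ are compared with the pilots $\Phi,\Phi'$ of groups $g+1$ and $g+2$, modulo $G$.
Using two independent pilots prevents their errors from inflating the estimated noise.
A view $i\in J_g$ is \emph{light} if
\begin{equation}\label{eq:light}
\Phi(I-\Pi_i)\Phi^\top\succeq25I\quad\text{and}\quad\Phi'(I-\Pi_i)\Phi'^\top\succeq25I .
\end{equation}
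The set $I_g$ of light views of the group is replaced by the single view
\begin{equation}\label{eq:merge}
\bar\xb^g=\sum_{i\in I_g}\big(\Phi(I-\Pi_i)\Phi'^\top\big)^{-1}\Phi X^{i\top}(X^iX^{i\top})^{-1}\xb^i .
\end{equation}

\begin{proposition}[Merging]\label{prop:merge}
Assume (H1)--(H3) and $3\le G\le C$. There are $K,\nu,m_0\le C$ such that, for $m>m_0$ and $n\ge C$, the following holds with probability at least $1-\alpha$.
At most $\nu$ views are not light, and every $I_g$ contains a regular view.
On new samples, $\bar\xb^g$ follows model~\eqref{eq:model} with a noise covariance $\bar\Sigma^g$ such that
\[
(1-C/n)\,T_g\preceq(\bar\Sigma^g)^{-1}\preceq T_g,\qquad T_g=\sum_{i\in I_g}(\Sigma^i)^{-1}.
\]
\end{proposition}

\paragraph{Fusing the remaining views}
Let $\hat C$ be the empirical second moment matrix of the stacked remaining views, computed on the second batch.
We pick three views whose smallest pairwise canonical correlation is as large as possible, and call them $1,2,3$.
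They serve as instruments for the stacked mixing matrix $A$.
Writing $-l$ for all blocks but block $l$, we solve the least squares problem
\begin{equation}\label{eq:ls}
\min_{A,M_2,M_3}\ \sum_{l=1}^3\big\|\hat C_{-l,-l}^{-1/2}\,(A_{-l}-\hat C_{-l,l}M_l)\big\|_F^2,\qquad M_1=\hat C_{11}^{-1/2}.
\end{equation}
We then fit a block diagonal noise covariance $\Theta\succeq0$, in relative error, on the combinations that cancel the signal:
\begin{equation}\label{eq:sdp}
\min_{\Theta,t}\ t\quad\text{subject to}\quad|v^\top(\Theta-\hat C)v|\le t\,v^\top\hat Cv\quad\text{for all }v\in\ker A^\top .
\end{equation}
This is a semidefinite program, and solving it within $n^{-1/2}$ of its optimum is enough. The final filter solves
\begin{equation}\label{eq:gls}
\min_L\ \tr(L\Theta L^\top)\quad\text{subject to}\quad LA=I .
\end{equation}

\begin{proposition}[Few views]\label{prop:core}
Assume (H1), (H2), $m\le C$, $n\ge C$, and that three views are regular.
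With probability at least $1-\alpha$, the filter~\eqref{eq:gls} has regret at most $C\min\{1/\tau_j^{(2)},\,1/(n\tau_j^{(3)})\}$ on every source $j$.
\end{proposition}

The three propositions are proved in appendices~\ref{app:pilot}--\ref{app:core}.

\begin{algorithm}[tb]
\caption{Fusion of views with unknown mixing matrices and noise levels}\label{algo}
\begin{algorithmic}
\STATE {\bfseries Input} Two batches of data. Parameters $\theta,G,K,m_0$, which depend only on $k,B,\alpha$.
\IF{$m>m_0$}
\STATE Split the views at random into $G$ groups.
\STATE In each group, iterate~\eqref{eq:update} on the first batch until $h(\Phi)\le K$.
\STATE In each group, replace the light views~\eqref{eq:light} by the merged view~\eqref{eq:merge}.
\ENDIF
\STATE On the second batch, solve~\eqref{eq:ls}, \eqref{eq:sdp} and~\eqref{eq:gls}.
\STATE {\bfseries Return} the filter~\eqref{eq:gls}, composed with the merging maps.
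\end{algorithmic}
\end{algorithm}

\subsection{Separating the sources from a fixed number of samples}

The fused signal is still mixed by $M_{\hat L}$.
Ordinary ICA on sources with a smooth density would remove this matrix with a squared error of order $1/n$, which is much larger than the oracle risk when $m\gg n$.
We use the noise instead. Every view gives a nearly unbiased estimate of its own precision matrix in the coordinates of the fused signal, and these precision matrices are simultaneously diagonal in the coordinates of the sources.
Following \citet{avica}, let $(\lambda_j^i)^2=\tau_j^i/\sum_l\tau_j^l$ be the relative noise precisions.

\begin{theorem}[Separation]\label{thm:sep}
Assume (H1), that the $\Sigma^i$ are diagonal with entries in $[1/B,B]$, and that
\begin{equation}\label{eq:div}
m\sum_{i=1}^m\big((\lambda_j^i)^2-(\lambda_{j'}^i)^2\big)^2\ge1/B\qquad\text{for all }j\ne j' .
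\end{equation}
If $\min\{m,n\}\ge C$, a polynomial-time algorithm returns a filter $L$ with the following property, with probability at least $1-\alpha$.
There is a scale and permutation matrix $P$ such that, for a new sample with any source vector $\sbb$, the estimate $\hat\sbb=P\sum_iL^i\xb^i$ satisfies
\[
\EE(\hat s_j-s_j)^2\le\Big(1+C\,\frac{1+\|\sbb\|^2}{\min\{m,n\}}\Big)\risk_j^*\qquad\text{for all }j .
\]
The expectation is over the noise of the new sample.
\end{theorem}

The algorithm and the proof are in appendix~\ref{app:sep}.
Since $\risk_j^*\le B/m$, the error vanishes when $m\to\infty$ with $n$ fixed. The sources may be Gaussian, dependent or deterministic.
If they are independent, with a density of Fisher information $\mathcal I$, the van Trees inequality bounds the Bayes risk from below by $\risk_j^*/(1+\mathcal IB/m)$.
The same guarantee then holds against the nonlinear MMSE estimator with known parameters, with a constant that also depends on $\mathcal I$.

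\section{Related work}

Model~\eqref{eq:model} was introduced with equal noise levels by \citet{mvica}, and with unknown levels by \citet{avica}.
\citet{shica} prove that noise diversity identifies Gaussian sources from three views, and estimate the model by joint diagonalization.
These works do not bound the error of the estimated sources at a finite sample size.
Separation by variance diversity was developed for nonstationary signals by \citet{pham}, and \citet{bi} give its minimax rates when one mixing matrix is shared by all environments.
In Theorem~\ref{thm:sep} every view has its own mixing matrix, and none of these can be estimated consistently.

The closest precedent for Theorem~\ref{thm:upper} is the estimation of a common mean from Gaussian vectors with unknown variances, which corresponds to $k=1$ with known mixing.
\citet{chierichetti}, in dimension logarithmic in the number of vectors, and \citet{compton}, from dimension two on, match the oracle deprived of its best observation up to polylogarithmic factors.
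The benchmark $r^{(1)}$ comes from this line of work. See \citet{han} for an empirical Bayes approach to heteroskedastic mean estimation.
In any sufficiently large fixed dimension, our results remove the logarithms and identify the excess over the full oracle (Section~\ref{sec:examples}).
They also allow unknown mixing matrices, and views that are precise in some unknown directions only.

In factor analysis, the oracle filter gives the scores of \citet{bartlett}.
Its estimated version is analyzed by \citet{baili} when both dimensions grow and the variances stay in a compact subset of $(0,\infty)$.
\citet{hong} derive optimal weights for heteroscedastic PCA in a proportional limit.

Several ingredients are classical.
The comparison of three instruments to measure their noise is due to \citet{grubbs}.
Problem~\eqref{eq:ls} is a form of instrumental variable factor analysis \citep{hagglund}, and fitting variances on contrasts is the idea of \citet{patterson}.
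The initial pilot is multiset CCA \citep{kettenring}, and the weights~\eqref{eq:weights} are matrix analogues of those of Student M-estimators \citep{kent}.
Lemma~\ref{lem:envelope} uses the barycentric spanners of \citet{awerbuch}.
The last step of appendix~\ref{app:sep} diagonalizes a random linear combination, a device analyzed by \citet{he}.

\section{Examples}\label{sec:examples}

\paragraph{A few clean views}
Suppose that some views observe a source with noise variance $\epsilon\le1/m$, and all the others with variance $1$.
Table~\ref{tab} evaluates~\eqref{eq:price}.
With two clean views, the regret stays at the level of the oracle risk until $n$ reaches $1/(\epsilon m)$.
Their difference reveals the sum of their noise variances, but only the noisy views can tell how this sum is shared.
A third clean view removes the obstacle.

\begin{table}[h]
\centering
\begin{tabular}{lcccc}
\toprule
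Number of clean views & $0$ & $1$ & $2$ & $3$\\
\midrule
Oracle risk & $1/m$ & $\epsilon$ & $\epsilon$ & $\epsilon$\\
Optimal regret & $1/(nm)$ & $1/(nm)$ & $\min\{\epsilon,1/(nm)\}$ & $\epsilon/n$\\
\bottomrule
\end{tabular}
\caption{\textbf{Price of adaptation}: orders of magnitude for $m\ge3$ views.}\label{tab}
\end{table}

\paragraph{A common mean}
Let $y^i\sim\mathcal N(\beta,\sigma_i^2I_n)$ for $i\le m$, with $m\ge3$, and let $b\ge\max\{2\|\beta\|_\infty,\max_i\sigma_i\}$ be any crude bound.
The coordinates of $1+y^i/b$ follow~\eqref{eq:model} with $k=1$, $A^i=1$ and $B=4$.
Learn weights on one half of the coordinates, normalize them to sum to one, apply them to the other half, and exchange the halves.
For $n\ge C$, with probability at least $1-2\alpha$, both weight vectors give a variance per coordinate of at most $r^{(0)}+C\min\{r^{(1)},r^{(2)}/n\}$.
This holds for all $m$ and all variances.

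\paragraph{Equal noise levels}
Theorem~\ref{thm:sep} fails without diversity. Take $k\ge2$, $\Sigma^i=I$ and the prior of AVICA, and compare $A^i=I$ with $A^i=R$, where $R$ is a plane rotation of angle $c/\sqrt n$.
Write $\sbb=\sbb_0+\mathcal N(0,I/2)$. The data are a function of $R\sbb$ and of independent isotropic noise.
Conditioning on $\sbb_0$ therefore bounds the Kullback--Leibler divergence by $n\,\EE\|(R-I)\sbb_0\|^2\le c^2$, whatever $m$ is.
The squared error on the sources is thus at least of order $1/n$, while the oracle risk is $1/m$.

\section*{Conclusion}

The cost of learning the mixing matrices and noise levels of multi-view ICA is of order $\min\{r^{(1)},r^{(2)}/n\}$.
It is attained in polynomial time, with a sample size that depends neither on the number of views nor on the range of the noise levels.
Bounded and diverse noise levels also allow the sources themselves to be estimated at the oracle error.

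Our bounds are sharp in $m$, $n$ and the noise profile. Their polynomial dependence on $k$ is not optimized, and the algorithm has not been tested numerically.
The proofs use Gaussian noise and square mixing matrices. Other noise laws, and views with more sensors than sources, remain open.

\newpage
\appendix

\section{The row space of a view}\label{app:geometry}

Except in appendix~\ref{app:lower}, $n$ now denotes the size of a batch, which only changes constants.
We call an event \emph{likely} if its failure probability can be made smaller than any prescribed $1/C$ by enlarging the constants and thresholds in its statement.
Each proof intersects at most $C$ such events.
The constants are fixed in the order $G$, $K$, $\nu$, $m_0$, and lastly the lower bound on $n$.
A matrix is \emph{well conditioned} if it and its inverse are $O(1)$.

Let $\Sigma_s=SS^\top/n$ and $V=(SS^\top)^{-1/2}S$, so that $VV^\top=I$ and $Q=I-V^\top V$.
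The matrix $X^i$ has the same row space as
\[
Y_i=n^{-1/2}(\Sigma^i)^{-1/2}(A^i)^{-1}X^i=a_iV+Z_i,\qquad a_i=(\Sigma^i)^{-1/2}\Sigma_s^{1/2},
\]
where $Z_i$ has independent $\mathcal N(0,1/n)$ entries.
Put $\hat a_i=Y_iV^\top$, $\Omega_i=Y_iQY_i^\top$ and $Y_i^+=Y_i^\top(Y_iY_i^\top)^{-1}$.
Since $Y_iY_i^\top=\hat a_i\hat a_i^\top+\Omega_i$, the Woodbury identity gives
\begin{equation}\label{eq:psi}
\Psi_i:=V(I-\Pi_i)V^\top=(I+\hat a_i^\top\Omega_i^{-1}\hat a_i)^{-1},\qquad VY_i^+=\Psi_i\hat a_i^\top\Omega_i^{-1}.
\end{equation}
The matrix $n\Omega_i$ is standard Wishart with $n-k$ degrees of freedom.
For $n\ge C$, the usual Gaussian and inverse Wishart moment bounds give, in $L^8$,
\begin{equation}\label{eq:moments}
\|\hat a_i-a_i\|+\|\Omega_i-I\|=O(n^{-1/2}),\qquad\|\Omega_i^{-1}\|=O(1).
\end{equation}

Almost surely $\hat a_i$ is invertible, and the row space of $Y_i$ is that of $V+\hat a_i^{-1}Z_iQ$.
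Define $O_i=(\hat a_i^{-1}\Omega_i\hat a_i^{-\top})^{-1/2}\hat a_i^{-1}Z_iQ$ and $\cs_i=(I-\Psi_i)^{1/2}$.
The rows of $\cs_iV+\Psi_i^{1/2}O_i$ are then an orthonormal basis of this row space. Consequently,
\begin{equation}\label{eq:cs}
V\Pi_iQ=\cs_i\Psi_i^{1/2}O_i,\qquad Q\Pi_iQ=O_i^\top\Psi_iO_i,\qquad\Pi_iQ=\Pi_iO_i^\top O_i .
\end{equation}
A rotation of the range of $Q$ preserves the law of $Z_i$, leaves $(\hat a_i,\Omega_i)$ unchanged and rotates $O_i$.
Hence $O_i$ is a uniform orthonormal frame in this range, independent of $(\hat a_i,\Omega_i)$. In particular,
\begin{equation}\label{eq:haar}
\EE O_i=0,\qquad\EE\,O_i^\top O_i=\frac k{n-k}Q,\qquad\|O_i^\top O_i\|_F^2=k .
\end{equation}

\section{Proofs}

\subsection{Two lemmas on soft counts}

For a $k\times k$ matrix $\Lambda\succeq0$, let
\[
u_i(\Lambda)=\min\{1,\tr(\Lambda\Psi_i^{-1})\},\qquad f_J(\Lambda)=\sum_{i\in J}u_i(\Lambda),\qquad f=f_{\{1,\dots,m\}}.
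\]
These functions are continuous, nondecreasing and subadditive.
The first lemma replaces a union bound over views. It is the reason why our bounds do not depend on $m$.

\begin{lemma}[Envelope]\label{lem:envelope}
For $0<t<|J|$ there is $\Lambda_t\succ0$, depending only on $t$ and $(\Psi_i)_{i\in J}$, such that $f_J(\Lambda_t)\le k^3t$ and every $\Lambda\succeq0$ with $f_J(\Lambda)\le t$ satisfies $\Lambda\preceq\Lambda_t$.
\end{lemma}

\begin{proof}
The set $\mathcal X=\{x:f_J(xx^\top)\le t\}$ is a neighborhood of $0$, and it is compact because $\Psi_i^{-1}\succeq I$ and $t<|J|$.
Choose $x_1,\dots,x_k\in\mathcal X$ maximizing $|\det(x_1,\dots,x_k)|$.
By Cramer's rule, every $x\in\mathcal X$ is a combination of them with coefficients in $[-1,1]$, so $xx^\top\preceq k\sum_lx_lx_l^\top$.
If $f_J(\Lambda)\le t$, then $\Lambda$ is a sum of $k$ matrices $xx^\top\preceq\Lambda$, and each such $x$ lies in $\mathcal X$.
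Thus $\Lambda\preceq\Lambda_t:=k^2\sum_lx_lx_l^\top$. Subadditivity gives $f_J(\Lambda_t)\le k^3t$.
\end{proof}

\begin{lemma}[Random groups]\label{lem:sampling}
Fix the $\Psi_i$ and $K,G\le C$. Let $J$ contain each view independently with probability $1/G$.
It is likely that every $\Lambda\succeq0$ with $f_J(\Lambda)\le6K$ satisfies $f(\Lambda)\le C$.
\end{lemma}

\begin{proof}
Fix $t\ge12KG$. We bound the probability that some $\Lambda$ has $f_J(\Lambda)\le6K$ and $f(\Lambda)>t$, and we may assume $t<m$.
After scaling $\Lambda$ down, $f(\Lambda)=t$. So $\Lambda\preceq\Lambda_t$, where $\Lambda_t$ is the envelope for the set of all views.
With $\xi_i=1/G-\mathbf 1_{i\in J}$, we have $\sum_i\xi_iu_i(\Lambda)\ge t/(2G)$. We split this sum in two.

For the views with $u_i(\Lambda_t)<1$, the function $u_i$ is linear on $\{0\preceq\Lambda\preceq\Lambda_t\}$.
Their contribution is at most $\sqrt k\,\|\sum_i\xi_i\Lambda_t^{1/2}\Psi_i^{-1}\Lambda_t^{1/2}\|_F$, whose expectation is at most $k^2\sqrt t$.

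There are at most $k^3t$ other views. For them, write $u_i(\Lambda)=\int_0^1\mathbf 1\{\tr(\Lambda\Psi_i^{-1})>y\}\,dy$.
By Sauer's lemma, half-spaces of $\RR^{k\times k}$ cut at most $(k^3t+1)^{k^2+1}$ subsets out of the points $\Psi_i^{-1}$.
Hoeffding's inequality then bounds the expected supremum of their contribution by a universal multiple of $\sqrt{k^5t\log(k^3t+1)}$.

Markov's inequality concludes, for $t$ a large enough $C$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:pilot}}\label{app:pilot}

Let $p=|J|$, $\bar\Pi=p^{-1}\sum_{i\in J}\Pi_i$ and $\omega=2\theta^{-1/2}$.
Decompose a pilot as $\Phi=\Gamma V+E$ with $E=\Phi Q$.
Call it \emph{admissible} if $\|E\|\le1$ and $\Phi\Phi^\top\succeq\omega^2I$.
Then $\Gamma$ is invertible, and we set $\Lambda_\Phi=(\Gamma^\top\Gamma)^{-1}$.

\paragraph{Weights}
For admissible $\Phi$ and every $x$,
\begin{equation}\label{eq:resid}
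\big|\,\|x^\top\Phi(I-\Pi_i)\|-\|x^\top\Gamma\Psi_i^{1/2}\|\,\big|\le\|x\| .
\end{equation}
As $1+(y+1)^2\le3(1+y^2)$, the matrices $W_i$ and $(I+\Gamma\Psi_i\Gamma^\top)^{-1}$ are within a factor $3$ of each other.
Since $\tr[(\Gamma\Psi_i\Gamma^\top)^{-1}]=\tr(\Lambda_\Phi\Psi_i^{-1})$, this gives
\begin{equation}\label{eq:hf}
\|W_i\|\le3u_i(\Lambda_\Phi),\qquad f_J(\Lambda_\Phi)/6\le h(\Phi)\le3kf_J(\Lambda_\Phi).
\end{equation}

\paragraph{Initialization}
A regular view has $a_i^\top a_i\succeq B^{-2}I$.
By~\eqref{eq:psi} and~\eqref{eq:moments}, it has $I-\Psi_i\succeq I/(3B^2)$ with probability $1-O(1/n)$.
By Markov's inequality, it is likely that half of the regular views do, and then $V\bar\Pi V^\top\succeq4\theta I$.
The $k$ leading eigenvalues of $\bar\Pi$ are then at least $4\theta$. Therefore
\[
4\theta\|UQ\|\le\|\bar\Pi Q\|\le\|Q\bar\Pi Q\|^{1/2}\le\Big\|\frac1p\sum_iO_i^\top O_i\Big\|^{1/2}.
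\]
By~\eqref{eq:haar}, $\EE\|p^{-1}\sum_iO_i^\top O_i\|\le k/(n-k)+\sqrt{k/p}$.
So it is likely that $\|\Phi_0Q\|\le1/(4k)$, and $\Phi_0$ is admissible.

For admissible $\Phi$ we also have
$\|x^\top\Phi\bar\Pi^{1/2}\|\ge2\sqrt\theta\|x^\top\Gamma\|-\|x\|\ge(2\sqrt\theta-2/\omega)\|x^\top\Phi\|$. That is,
\begin{equation}\label{eq:signal}
\Phi\bar\Pi\Phi^\top\succeq\theta\,\Phi\Phi^\top .
\end{equation}

\paragraph{The error of an update}
We claim that the following is likely: simultaneously for all admissible $\Phi$ with $h(\Phi)>K$,
\begin{equation}\label{eq:key}
\Big\|\sum_{i\in J}W_i\Phi\Pi_iQ\Big\|\le\frac{\theta}{12k}\,h(\Phi).
\end{equation}
Condition on all the $(\hat a_i,\Omega_i)$, and let $t\ge K/(3k)$ be a power of two.
Put $\bar u_i=u_i(\Lambda_t)$ if $t<p$, and $\bar u_i=1$ otherwise. In both cases $\sum_i\bar u_i\le k^3t$. Define
\[
\xi_t=\sum_{i:\bar u_i<1}\Lambda_t^{1/2}\Psi_i^{-1/2}\cs_iO_i,\qquad
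\Xi_t=\sum_i\bar u_i\big(O_i^\top O_i-\EE\,O_i^\top O_i\big).
\]
These are sums of independent centered terms, with $\EE\|\xi_t\|_F^2\le k^3t$ and $\EE\|\Xi_t\|_F^2\le k^4t$.
The probability that one of the two norms exceeds $t^{3/4}$ is at most $2k^4t^{-1/2}$, which is summable over powers of two.
For $K$ large, it is thus likely that both norms are at most $t^{3/4}$ for all these $t$.

Now fix an admissible $\Phi$ with $h(\Phi)>K$, and the power of two $t$ such that $t/2<f_J(\Lambda_\Phi)\le t$.
By~\eqref{eq:hf}, $K/(3k)\le t\le12h(\Phi)$. By Lemma~\ref{lem:envelope}, $u_i(\Lambda_\Phi)\le\bar u_i$.
We show that
\begin{equation}\label{eq:expand}
W_i\Phi\Pi_iQ=\mathbf 1_{\bar u_i<1}\,\Gamma^{-\top}\Psi_i^{-1/2}\cs_iO_i+D_iO_i,\qquad\|D_i\|\le14\bar u_i .
\end{equation}
By~\eqref{eq:cs}, the rows of the left side lie in the row space of $O_i$, so only the norm bound needs a proof.
Drop the index $i$ and put $P=\Phi(I-\Pi)$. Then $W=(I+PP^\top)^{-1}$ and $W\Phi\Pi Q=WE-WPQ$.
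This has norm at most $3/2$, which settles the case $\bar u=1$.

If $\bar u<1$, put $P_0=\Gamma V(I-\Pi)$, $F=P-P_0$ and $N=P_0P_0^\top=\Gamma\Psi\Gamma^\top$. Then
\[
WP-N^{-1}P_0=WF-W(I+PF^\top+FP_0^\top)N^{-1}P_0 .
\]
We have $\|F\|\le1$, $\|W\|\le3\bar u$, $\|WP\|\le\sqrt{3\bar u}$, $\|N^{-1}P_0\|\le\sqrt{\bar u}$ and $\|P_0^\top N^{-1}P_0\|\le1$.
So this difference has norm at most $11\bar u$.
Moreover $\|WE\|\le3\bar u$, and $-N^{-1}P_0Q=\Gamma^{-\top}\Psi^{-1/2}\cs O$ by~\eqref{eq:cs}. This proves~\eqref{eq:expand}.

The first terms in~\eqref{eq:expand} occur only if $t<p$. Their sum has norm at most $\|\xi_t\|$, because $\Gamma^{-1}\Gamma^{-\top}=\Lambda_\Phi\preceq\Lambda_t$.
For the others, the Cauchy--Schwarz inequality applies however the $D_i$ depend on the data:
\[
\Big\|\sum_iD_iO_i\Big\|^2\le\Big(\sum_i\frac{\|D_i\|^2}{\bar u_i}\Big)\Big\|\sum_i\bar u_iO_i^\top O_i\Big\|
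\le196k^3t\Big(\frac{k^4t}{n-k}+t^{3/4}\Big).
\]
The left side of~\eqref{eq:key} is therefore at most a universal multiple of $k^4(n^{-1/2}+t^{-1/8})\,h(\Phi)$.
This proves the claim for $K$ and $n$ large.

\paragraph{Admissibility is preserved}
By~\eqref{eq:key}, $\|\tilde\Phi Q\|\le1-\frac1{2k}+\frac1{4k}$.
The new pilot has error at most $\|\tilde\Phi Q\|+\|\Phi_0Q\|\le1$.
Its singular values dominate those of $\Phi_0$, so it is admissible. They also dominate those of $\tilde\Phi$.

\paragraph{The volume grows}
Put $\mathcal G=\Phi\Phi^\top$ and $H=\sum_iW_i$.
By~\eqref{eq:signal} and the operator convexity of the inverse, $H\succeq p(I+(1-\theta)\mathcal G)^{-1}$.
Since $\Phi\Pi_i\Phi^\top=\mathcal G+I-W_i^{-1}$,
\[
\sum_iW_i\Phi\Pi_i\Phi^\top\mathcal G^{-1}=\big(H-p(I+\mathcal G)^{-1}\big)(I+\mathcal G^{-1}).
\]
This is a product of two positive semidefinite matrices, so its eigenvalues are nonnegative. Its trace is
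\[
\theta\tr H+\tr\big[H\big((1-\theta)I+\mathcal G^{-1}\big)\big]-p\tr\mathcal G^{-1}\ \ge\ \theta\,h(\Phi).
\]
Hence $D=\tilde\Phi\Phi^\top\mathcal G^{-1}$ has eigenvalues $1-\frac1{2k}+\mu_l$, with $\mu_l\ge0$ and $\sum_l\mu_l\ge3$.
It follows that $\det D\ge4(1-\frac1{2k})^k\ge2$.
As $\tilde\Phi\tilde\Phi^\top\succeq D\mathcal GD^\top$, each pass multiplies $\det(\Phi\Phi^\top)$ by at least $4$.

\paragraph{Termination}
We have $\|W_i\Phi\Pi_i\|\le\|W_i\Gamma\|+1\le\sqrt3\|\Psi_i^{-1/2}\|+1\le3\tr\Psi_i^{-1}$.
Because of the contraction factor $1-\frac1{2k}$ in~\eqref{eq:update}, all iterates satisfy $\|\Phi\|\le C\sum_i\tr\Psi_i^{-1}$.
By~\eqref{eq:psi}, \eqref{eq:moments} and Markov's inequality, this is likely to be at most $C(m+\sum_{i,j}\tau^i_j)$.
Together with the growth of the determinant, this bounds the number of passes. \qed

\subsection{Proof of Proposition~\ref{prop:merge}}\label{app:merge}

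For $m$ large, Chebyshev's inequality makes it likely that each group has at most $2m/G$ views, of which at least $m/(2BG)$ are regular.
Proposition~\ref{prop:pilot} then applies to each group.

\paragraph{Few views are not light}
By~\eqref{eq:hf} and Lemma~\ref{lem:sampling}, it is likely that $f(\Lambda_\Phi)\le C$ for each of the $G$ pilots.
If view $i$ fails test~\eqref{eq:light} for $\Phi$, then~\eqref{eq:resid} shows that $\Gamma\Psi_i^{1/2}$ has a singular value below $6$, so $u_i(\Lambda_\Phi)\ge1/36$.
At most $\nu\le C$ views are therefore not light.
We choose $m_0\ge4BG\nu$, so that at least $|J_g|/(8B)$ views of $I_g$ are regular.

\paragraph{The coefficient of one light view}
Condition on the partition, and let $i\in J_g$. Write its two pilots as $\Phi=\Gamma V+E$ and $\Phi'=\Gamma'V+E'$.
In the analysis, set $E$ or $E'$ to zero if the corresponding iteration does not stop with error at most $1$. Put
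\[
\eta_i=\|EO_i^\top\|+\|E'O_i^\top\|+\|EE'^\top\| .
\]
The variables $E$, $E'$, $O_i$ and $(\hat a_i,\Omega_i)$ are independent.
The iteration is equivariant, so the law of $E^\top E$ is invariant under rotations of the range of $Q$, and $\EE\,E^\top E\preceq kQ/(n-k)$.
With~\eqref{eq:haar}, this gives $\EE\eta_i^2\le C/n$.

Suppose that $i$ is light, and drop the index.
By~\eqref{eq:resid}, $\Psi^{-1/2}\Gamma^{-1}$ and $\Psi^{-1/2}\Gamma'^{-1}$ have norm at most $1/4$.
Put $F=\Psi^{-1/2}\Gamma^{-1}E$ and $F'=\Psi^{-1/2}\Gamma'^{-1}E'$. By~\eqref{eq:cs},
\begin{gather*}
\Phi(I-\Pi)\Phi'^\top=\Gamma\Psi^{1/2}(I+D)\Psi^{1/2}\Gamma'^\top,\\
D=-\cs OF'^\top-FO^\top\cs+FF'^\top-FO^\top\Psi OF'^\top,\qquad\|D\|\le\min\{5/8,\eta\}.
\end{gather*}
After multiplication by the common factor $\sqrt n\,\Gamma'^\top$, the term of this view in~\eqref{eq:merge} becomes $b^\top(a\Sigma_s^{-1/2}\sbb+\mathbf z)$.
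Here $\mathbf z$ is the standardized noise of the new sample, and
\[
b^\top=\Psi^{-1/2}(I+D)^{-1}(\Psi^{-1/2}V+F)Y^+ .
\]
By~\eqref{eq:psi}, $\Psi^{-1}VY^+=\hat a^\top\Omega^{-1}$ and $\|\Psi^{-1/2}VY^+\|\le\|\Omega^{-1/2}\|$.
Also $\|FY^+\|\le\|F\Pi\|\,\|Y^+\|\le\eta\|\Omega^{-1/2}\|$. Hence, for every $x$,
\[
\|(b-\Omega^{-1}\hat a)x\|\le6\eta\|\Omega^{-1/2}\|\,\|\Psi^{-1/2}x\|\le6\eta\|\Omega^{-1/2}\|\big(\|x\|+\|\Omega^{-1/2}\|\,\|\hat ax\|\big).
\]
Since $\Omega^{-1}\hat a-a=\Omega^{-1}[(I-\Omega)a+\hat a-a]$, we obtain
\begin{equation}\label{eq:one}
(b_i-a_i)^\top(b_i-a_i)\preceq\epsilon_i^2\,(I+a_i^\top a_i),
\end{equation}
where $\epsilon_i=C(1+\|\Omega_i^{-1}\|)(1+\|\hat a_i-a_i\|)(\eta_i+\|\Omega_i-I\|+\|\hat a_i-a_i\|)$.
This variable is defined for every view, light or not, and $\EE\epsilon_i^2\le C/n$ by~\eqref{eq:moments}.

\paragraph{Summing over the light views}
The set $I_g$ is random, but it misses at most $\nu$ views of $J_g$.
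For each source $j$, let $J^*$ be the $\nu$ views of $J_g$ with the largest $\tau_j^i$.
By Markov's inequality, it is likely that
\[
\max_{i\in J^*}\epsilon_i^2\le\frac Cn,\qquad
\sum_{i\in J_g\setminus J^*}\epsilon_i^2(1+\tau^i_j)\le\frac Cn\sum_{i\in J_g\setminus J^*}(1+\tau_j^i)\le\frac Cn\sum_{i\in I_g}(1+\tau_j^i).
\]
The regular light views give $|I_g|\le8B^2\sum_{i\in I_g}\tau_j^i$.
Thus $\sum_{i\in I_g}\epsilon_i^2(1+\tau_j^i)\le(C/n)\sum_{i\in I_g}\tau_j^i$ for every $j$.
By (H2) and $\Sigma^i\preceq k\diag(\Sigma^i)$, we have
\begin{equation}\label{eq:diag}
k^{-1}\diag(\tau^i_1,\dots,\tau^i_k)\preceq(\Sigma^i)^{-1}\preceq B\diag(\tau^i_1,\dots,\tau^i_k).
\end{equation}

Let $a$ and $b$ now stack the $a_i$ and $b_i$ over $i\in I_g$.
We have $I+a_i^\top a_i=\Sigma_s^{1/2}(\Sigma_s^{-1}+(\Sigma^i)^{-1})\Sigma_s^{1/2}$.
Summing~\eqref{eq:one} and using~\eqref{eq:diag} therefore yields $\|(b-a)x\|^2\le(C/n)\|ax\|^2$ for all $x$.
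In particular $b^\top a$ is invertible, so $\bar\xb^g$ follows~\eqref{eq:model}.
With $P_b$ the projector onto the range of $b$,
\[
(\bar\Sigma^g)^{-1}=\Sigma_s^{-1/2}a^\top P_b\,a\Sigma_s^{-1/2},\qquad T_g=\Sigma_s^{-1/2}a^\top a\Sigma_s^{-1/2}.
\]
The result follows from $\|(I-P_b)ax\|\le\|(b-a)x\|$. \qed

\subsection{Proof of Proposition~\ref{prop:core}}\label{app:core}

An invertible transformation of each view only changes the fused output by an invertible matrix, so we may assume $A^i=I$.
Let $\Sigma$ be block diagonal with blocks $\Sigma^i$, and let $\Jb$ stack $m$ identity matrices. The stacked data are $\Jb S+\Sigma^{1/2}Z$ with $Z$ standard Gaussian.
Put $\varepsilon=n^{-1/2}$. As $m\le C$, it is likely that $ZZ^\top/n-I$ and $ZS^\top/n$ are $O(\varepsilon)$.
The rest of the proof is deterministic. For all $v$,
\begin{equation}\label{eq:rel}
\|v\|_{\hat C}^2=(1+O(\varepsilon))\big(\|\Jb^\top v\|^2_{\Sigma_s}+\|v\|_\Sigma^2\big).
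\end{equation}

\paragraph{Contrasts}
Let $\sigma_{j,q}=(\tau_j^{(q)})^{-1/2}$. Three views are regular, so $\sigma_{j,3}\le C$.
Let $e_{ij}\in\RR^{mk}$ select source $j$ in view $i$. Let $p_j$ select it in its best view, and let $P=(p_1,\dots,p_k)$, so that $P^\top\Jb=I$.

A \emph{contrast} is a vector $c$ with $\Jb^\top c=0$.
It is a combination $c=\sum_{i,j}c_{ij}(e_{ij}-p_j)$ of \emph{elementary} contrasts, each involving at most two views.
Since $\|e_{ij}-p_j\|_\Sigma^2\le2\Sigma^i_{jj}$, hypothesis (H2) gives
\begin{equation}\label{eq:elem}
\sum_{i,j}|c_{ij}|\,\|e_{ij}-p_j\|_\Sigma\le C\|c\|_\Sigma .
\end{equation}
To bound a linear function of contrasts, it is thus enough to bound it on the elementary ones.

\paragraph{The mixing matrix}
By~\eqref{eq:rel}, the empirical canonical correlations of views $i$ and $l$ are within $O(\varepsilon)$ of the singular values of $(\Sigma_s+\Sigma^i)^{-1/2}\Sigma_s(\Sigma_s+\Sigma^l)^{-1/2}$.
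These singular values are at least $1/C$ for the three regular views, hence also for the three selected views.
This forces $\Sigma^l\preceq CI$ for $l=1,2,3$. For these $l$,
\begin{equation}\label{eq:iv}
\hat C_{-l,l}=\Jb_{-l}H_l+\Sigma_{-l,-l}^{1/2}\,O(\varepsilon),\qquad H_l=SX^{l\top}/n=\Sigma_s+O(\varepsilon).
\end{equation}
Since $\hat C\succeq\Sigma/2$, the choice $A=\Jb H_1M_1$, $M_l=H_l^{-1}H_1M_1$ has cost $O(\varepsilon^2)$ in~\eqref{eq:ls}.
A minimizer therefore satisfies
\begin{equation}\label{eq:fit}
A_{-l}=\hat C_{-l,l}M_l+\hat C_{-l,-l}^{1/2}\,O(\varepsilon),\qquad l=1,2,3 .
\end{equation}
For $l=1$, this shows that the blocks $A_2$ and $A_3$ equal $\Sigma_sM_1+O(\varepsilon)$ and are well conditioned.
Block $3$ for $l=2$ and block $2$ for $l=3$ then give $M_2,M_3=O(1)$.
An elementary contrast vanishes on one of the views $1,2,3$. Applying~\eqref{eq:iv} and~\eqref{eq:fit} with that view as $l$, and then~\eqref{eq:elem}, we get
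\begin{equation}\label{eq:align}
\|A^\top c\|\le C\varepsilon\|c\|_\Sigma\qquad\text{for every contrast }c .
\end{equation}

In particular $P^\top A=A_2+O(\varepsilon)$ is well conditioned.
Replacing $A$ by $A(P^\top A)^{-1}$ preserves~\eqref{eq:align} and only multiplies $L$ on the left, so we assume $P^\top A=I$.
Then $c\mapsto\tilde c=c-PA^\top c$ is a linear bijection from the contrasts onto $\ker A^\top$.

\paragraph{The noise covariance}
The vectors $p_j$ have bounded $\Sigma$-norms and $\hat C$-norms.
By~\eqref{eq:rel} and~\eqref{eq:align}, both $\|\tilde c\|_{\hat C}$ and $\|\tilde c\|_\Sigma$ equal $(1+O(\varepsilon))\|c\|_\Sigma$.
Thus $\Sigma$ is feasible in~\eqref{eq:sdp} with $t=O(\varepsilon)$, and the computed solution satisfies $\|\tilde c\|_\Theta=(1+O(\varepsilon))\|c\|_\Sigma$.

Let $c$ be the elementary contrast between the two best views of source $j$.
Since $\Theta$ is block diagonal and positive semidefinite,
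\[
\|p_j\|_\Theta\le\|c\|_\Theta\le\|\tilde c\|_\Theta+\|PA^\top c\|_\Theta\le C\sigma_{j,2}\big(1+\varepsilon\max_{j'}\|p_{j'}\|_\Theta\big).
\]
Taking the maximum over $j$ shows that this maximum is at most $C$. It follows that
\begin{equation}\label{eq:theta}
\|p_j\|_\Theta\le C\sigma_{j,2},\qquad\|\tilde c-c\|_\Theta\le C\varepsilon\|c\|_\Sigma\quad\text{for every contrast }c.
\end{equation}
Put $\Delta=\Theta-\Sigma$. For all contrasts $c$ and $d$,
\begin{equation}\label{eq:delta}
|c^\top\Delta d|\le C\varepsilon\|c\|_\Sigma\|d\|_\Sigma,\qquad|p_j^\top\Delta d|\le C\varepsilon\sigma_{j,3}\|d\|_\Sigma .
\end{equation}
The first bound follows by polarization from $\|c\|_\Theta=(1+O(\varepsilon))\|c\|_\Sigma$.
For the second, take $d$ elementary. One of the three best views of source $j$, say $l$, is not involved in $d$.
As $\Delta$ is block diagonal, $p_j^\top\Delta d=(p_j-e_{lj})^\top\Delta d$, and the first bound applies.

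\paragraph{The filter}
Row $j$ of $L$ is $p_j+\tilde c_j$, where $-\tilde c_j$ is the $\Theta$-projection of $p_j$ onto $\ker A^\top$.
Row $j$ of the normalized oracle filter is $p_j+c_j^*$, where $-c_j^*$ is the $\Sigma$-projection of $p_j$ onto the contrasts.
By~\eqref{eq:theta}, $c_j$, $c_j^*$ and $d=c_j-c_j^*$ all have $\Sigma$-norm at most $C\sigma_{j,2}$.
The two orthogonality relations, with~\eqref{eq:theta} and~\eqref{eq:delta}, give
\begin{align*}
0=(p_j+\tilde c_j)^\top\Theta\tilde d
&=(p_j+c_j)^\top\Sigma d+(p_j+c_j)^\top\Delta d+O(\varepsilon\sigma_{j,2}\|d\|_\Sigma)\\
&=\|d\|_\Sigma^2+O(\varepsilon\sigma_{j,3}\|d\|_\Sigma).
\end{align*}
Therefore $\|d\|_\Sigma\le C\min\{\sigma_{j,2},\varepsilon\sigma_{j,3}\}$.

Finally, $M_L=L\Jb=I+\Xi$, where row $j$ of $\Xi$ is $-c_j^\top A=O(\varepsilon\sigma_{j,2})$.
We have $M_L^{-1}L=L-\Xi(I+\Xi)^{-1}L$, and the rows of $L$ have bounded $\Sigma$-norm.
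So row $j$ of $M_L^{-1}L$ is within $C\varepsilon\sigma_{j,2}$ of $p_j+c_j$ in $\Sigma$-norm.
By Pythagoras' theorem, the regret is its squared $\Sigma$-distance to $p_j+c_j^*$, which is at most $C\min\{\sigma_{j,2}^2,\sigma_{j,3}^2/n\}$. \qed

\subsection{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

If $m\le m_0$, apply Proposition~\ref{prop:core} and $1/\tau_j^{(q+1)}\le mr_j^{(q)}$.

Otherwise, apply Proposition~\ref{prop:merge} and condition on the first batch and the partition.
At most $G+\nu$ views remain, and their noises are independent.
By~\eqref{eq:diag}, the merged views satisfy (H2) and are regular, with $2kB$ in place of $B$. Also $1/\bar\Sigma^g_{jj}\ge(2k)^{-1}\sum_{i\in I_g}\tau^i_j$.
The total precision matrix of the remaining views is at least $(1-C/n)T$.
Their oracle risk thus exceeds $\risk_j^*$ by at most $C\risk_j^*/n\le Cr_j^{(0)}/n\le C\rho_j$.

We must check that merging has not concentrated the precision in one or two views.
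Fix $j$. For $q=0,1,2$, consider the class of views whose ranks for source $j$ are $q+1,q+4,q+7,\dots$.
Its total precision is at least $1/(3r_j^{(q)})$.
Let $g_q$ be the group that receives the largest part of this total, with ties broken at random.
The variables $g_0,g_1,g_2$ are independent and uniform.
They are distinct for all $j$ with probability at least $1-3k/G$, and we choose $G$ accordingly.

Group $g_q$ gives at most $\nu+1$ of the remaining views, so one of these has precision at least $1/(Cr_j^{(q)})$ on source $j$.
Among the remaining views, the second and third smallest noise levels of source $j$ are thus at most $Cr_j^{(1)}$ and $Cr_j^{(2)}$.
Proposition~\ref{prop:core}, applied to the second batch, concludes. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

Drop the index $j$. Order the views so that $\tau_1\ge\tau_2\ge\dots$, and write $v_i=1/\tau_i$ and $T_q=1/r^{(q)}$. By (H3), $T_2\ge1/B$.
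In this proof, $\gtrsim$ and $\lesssim$ hide constants that depend only on $B$, and $\gamma\le1/4$ is a small constant that depends only on $B$.

Under~\eqref{eq:nbhd}, $\tau_i'/\tau_i\in[2/3,2]$ for $i\ge2$, and $\tau_1'\ge2\tau_2/3$.
So $T_q'/T_q\in[2/3,2]$ for $q=1,2$, which proves the last claim of the theorem.

Let $\hat w_i$ be the coefficient of source $j$ of view $i$ in row $j$ of $M_{\hat L}^{-1}\hat L$, chosen arbitrarily if $M_{\hat L}$ is singular. It is a statistic, because $A^i=I$.
In the primed model the oracle weights are $w_i'=\tau_i'/T_0'$, and the regret is at least
\[
\sum_iv_i'(\hat w_i-w_i')^2\ge\tfrac12|\hat w-w'|^2,\qquad\text{where }|x|^2=\sum_{i\ge2}v_ix_i^2 .
\]

In the first two cases below we compare two models.
Reveal all other sources, and source $j$ except for its $\mathcal N(0,\frac12)$ part.
The observations of source $j$ are then Gaussian with known mean and precision matrix $P=\diag(\tau)-\tau\tau^\top/(T_0+2)$.
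Adding a diagonal matrix $D$ to their covariance gives a Kullback--Leibler divergence of at most $n\tr(PDPD)$, provided $\tr(PDPD)\le1/4$.
If this divergence is small, Le Cam's method gives $|\hat w-w|\ge|w-w'|/2$ in the first model, or $|\hat w-w'|\ge|w-w'|/2$ in the second, with probability at least $1/4$.

\paragraph{Two dominant views: $\tau_2>T_2$}
Add $\delta=\gamma\min\{v_2,\sqrt{v_2/(nT_2)}\}$ to $v_1$ and subtract it from $v_2$. Since $v_2<2r^{(1)}$, condition~\eqref{eq:nbhd} holds.
With $t=T_2+2\lesssim T_2$, we have $|P_{12}|\le\tau_2$ and $P_{11},P_{22}\le|P_{12}|+t$. Thus
\[
\tr(PDPD)=\delta^2(P_{11}^2+P_{22}^2-2P_{12}^2)\le\delta^2(4\tau_2t+2t^2)\lesssim\gamma^2/n .
\]
Along the path $(v_1',v_2')=(x,\sigma-x)$ with $\sigma=v_1+v_2\le2v_2$, we have $1/w_2'=\sigma/x+(\sigma-x)T_2$ and $(\sigma-x)T_2\le1$. Hence
\[
\frac{dw_2'}{dx}\ge\frac{\sigma}{(\sigma+x(\sigma-x)T_2)^2}\ge\frac1{4\sigma}.
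\]
Therefore $|w-w'|^2\ge\delta^2/(64v_2)\gtrsim\min\{v_2,1/(nT_2)\}\ge\rho$.

\paragraph{One dominant view: $\tau_2\le T_2$ and $\tau_1\ge T_0/100$}
Add $\delta=\gamma/(\sqrt nT_1)$ to $v_1$. As $P_{11}\le T_1+2$, we have $\tr(PDPD)\lesssim\gamma^2/n$.
The derivative of $1/T_0=v_1/(1+v_1T_1)$ in $v_1$ is $(1+v_1T_1)^{-2}$, which is at least $102^{-2}$ along the path.
Since $T_1\le2T_2$,
\[
|w-w'|^2=T_1(1/T_0'-1/T_0)^2\gtrsim T_1\delta^2\gtrsim1/(nT_2)\ge\rho .
\]

\paragraph{No dominant view: $\tau_1<T_0/100$}
Let $\tau_i'=\tau_i(1+\delta\xi_i)$, with $\delta=\gamma/\sqrt n$ and independent uniform signs $\xi_i$.
Reveal the sources entirely, and draw $\xi'$ from the posterior distribution.
The pairs $(\xi_i,\xi_i')$ are independent, and each is exchangeable.
For small $\gamma$, the two possible laws of the noise of one view are within $1/2$ in total variation.
So each of the patterns $(+,-)$ and $(-,+)$ has probability at least $1/8$.

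Let $\pi$ be the sum of $\tau_i/T_0$ over the views $i\ge2$ that show a given one of these patterns.
It has mean at least $0.99/8$ and variance at most $1/400$.
By Chebyshev's inequality, with probability at least $1/2$, both patterns have $\pi\ge1/50$.

Put $\bar\xi=\sum_i\tau_i\xi_i/T_0$, and define $\bar\xi'$ likewise. Then
\[
w_i(\xi)-w_i(\xi')=\frac{\tau_i}{T_0}\Big[\frac{1+\delta\xi_i}{1+\delta\bar\xi}-\frac{1+\delta\xi_i'}{1+\delta\bar\xi'}\Big].
\]
The values of the bracket on the two patterns differ by at least $2\delta$, so one of them is at least $\delta$ in absolute value.
With probability at least $1/2$ we thus have $|w(\xi)-w(\xi')|^2\ge\delta^2/(50T_0)\gtrsim\rho$, since $T_2\ge0.98\,T_0$.
The pairs $(\hat w,\xi)$ and $(\hat w,\xi')$ have the same law.
By the triangle inequality, $|\hat w-w(\xi)|^2\gtrsim\rho$ with probability at least $1/4$, and this remains true for some fixed $\xi$. \qed

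\subsection{Proof of Theorem~\ref{thm:sep}}\label{app:sep}

\paragraph{The algorithm}
Split the views into two halves, whose sizes differ by at most one.
On the first two batches, run Algorithm~\ref{algo} on all the views, which gives a filter $\hat L$, and also on each half.

Then do the following on each of the batches $b=3,4$.
Let $U=n^{-1/2}\sum_i\hat L^iX^i$.
Let $V_1$ and $V_2$ have orthonormal rows spanning the fused time courses of the first and of the second half.
For a view $i$ of the second half, put
\[
\tilde T_i=\frac{n-2k-1}{n}\big(V_1(I-\Pi_i)V_1^\top\big)^{-1}-\frac{n-k-1}{n}I,\qquad
\hat T_i^{(b)}=(UV_1^\top)^{-\top}\tilde T_i\,(UV_1^\top)^{-1},
\]
where $\Pi_i$ now refers to batch $b$. For a view of the first half, use $V_2$ instead of $V_1$.

Let $\bar T=m^{-1}\sum_i\hat T_i^{(3)}$ and $\check T_i^{(b)}=\bar T^{-1/2}\hat T_i^{(b)}\bar T^{-1/2}$.
Draw a $k\times k$ matrix $\Xi$ with independent standard normal entries, and let the columns of $\hat R$ be orthonormal eigenvectors of
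\begin{equation}\label{eq:jd}
\frac1m\sum_i\tr\big(\Xi\,\check T_i^{(3)}\big)\,\check T_i^{(4)} .
\end{equation}
The output is $L=\hat R^\top\bar T^{1/2}\hat L$.

\paragraph{The fused signals}
Let $M=M_{\hat L}$, $D_i=(\Sigma^i)^{-1}$ and $\beta=(nm)^{-1/2}+m^{-1}$. By Theorem~\ref{thm:upper}, it is likely that $\risk_j(\hat L)\le(1+C/n)\risk^*_j$ and that all three filters have risks $O(1/m)$. We condition on these filters.

On batch $b$, put $\bar S=S/\sqrt n$. Then $U=M(\bar S+E)$, and it is likely that $E=O(m^{-1/2})$ and $E\bar S^\top=O((nm)^{-1/2})$.
Likewise $V_1$ is a well conditioned matrix times $\bar S+E_1$, with $E_1=O(m^{-1/2})$.
Hence $\bar SV_1^\top$ is well conditioned, and
\begin{equation}\label{eq:fused}
\bar S(I-V_1^\top V_1)=O(m^{-1/2}),\qquad UV_1^\top=M(I+O(\beta))\,\bar SV_1^\top .
\end{equation}

\paragraph{The estimated precisions}
Condition on the data of the first half, and let $i$ belong to the second half.
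The first identity in~\eqref{eq:psi} is algebraic, so it holds with $V_1$ in place of $V$.
With $Y_i=D_i^{1/2}\bar S+Z_i$, it gives
\[
\tilde T_i=\frac{n-2k-1}n\,\hat a^\top\Omega^{-1}\hat a-\frac knI,\qquad\hat a=Y_iV_1^\top,\qquad\Omega=Y_i(I-V_1^\top V_1)Y_i^\top .
\]
The matrices $\hat a$ and $\Omega$ are independent, and $\EE\,\hat a^\top\hat a=V_1\bar S^\top D_i\bar SV_1^\top+\frac knI$.
We can write $\Omega=(\mu+Z)(\mu+Z)^\top$, where $Z\in\RR^{k\times(n-k)}$ has independent $\mathcal N(0,1/n)$ entries and $\mu=O(m^{-1/2})$ by~\eqref{eq:fused}.

The function $\mu\mapsto\EE\,\Omega^{-1}$ is even, and the inverse Wishart formula gives its value $nI/(n-2k-1)$ at $0$.
The first and second derivatives of $Y\mapsto(YY^\top)^{-1}$ are $O(\sigma_{\min}(Y)^{-3})$ and $O(\sigma_{\min}(Y)^{-4})$.
For all real $t$, $\sigma_{\min}(t\mu+Z)$ is at least the smallest singular value of $Z$ restricted to the kernel of $\mu$.
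This kernel has dimension at least $n-2k$, so the inverse of that singular value is bounded in $L^8$.
Taylor's formula now gives
\[
\EE\,\Omega^{-1}=\frac n{n-2k-1}I+O(1/m),
\]
and the Gaussian Poincar\'e inequality shows that the entries of $\Omega^{-1}$ have variance $O(1/n)$.
Therefore $\EE\tilde T_i=V_1\bar S^\top D_i\bar SV_1^\top+O(1/m)$, and the entries of $\tilde T_i$ have variance $O(1/n)$.
The bias contains no term of order $1/n$, which is what allows $n$ to stay fixed.

With~\eqref{eq:fused}, we get
\[
M^\top\hat T_i^{(b)}M=(I+O(\beta))^\top\big(D_i+O(1/m)+\zeta_i^{(b)}\big)(I+O(\beta)).
\]
The outer factors are the same for all views of a given half and batch.
Given the other half, the $O(1/m)$ terms are deterministic, and the $\zeta_i^{(b)}$ are centered, independent over $i$ and $b$, and have second moment $O(1/n)$.
We apply Chebyshev's inequality to each half, inside the outer factors. With $\bar D=m^{-1}\sum_iD_i$, it is likely that
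\begin{gather*}
N:=M^\top\bar TM=\bar D+O(\beta),\\
\frac1m\sum_i(M^\top\hat T_i^{(3)}M)\otimes(M^\top\hat T_i^{(4)}M)=\frac1m\sum_iD_i\otimes D_i+O(\beta).
\end{gather*}

\paragraph{Diagonalization}
The polar decomposition reads $\bar T^{1/2}M=RN^{1/2}$ with $R$ orthogonal, and
\[
R^\top\check T_i^{(b)}R=N^{-1/2}(M^\top\hat T_i^{(b)}M)N^{-1/2}.
\]
The diagonal entries of $D_i\bar D^{-1}$ are $m(\lambda_j^i)^2$.
It is therefore likely that~\eqref{eq:jd} equals $R\diag(\mathcal Kg)R^\top+O(\beta)$.
Here $\mathcal K_{jj'}=m\sum_i(\lambda_j^i)^2(\lambda_{j'}^i)^2$, and $g$ is the diagonal of $R^\top\Xi R$, a standard Gaussian vector.

For $j\ne j'$, let $x\in\RR^k$ be the difference of the $j$-th and $j'$-th basis vectors.
The gap $x^\top\mathcal Kg$ is Gaussian, with standard deviation $\|\mathcal Kx\|\ge x^\top\mathcal Kx/\sqrt2\ge1/(\sqrt2B)$ by~\eqref{eq:div}.
So it is likely that all gaps are at least $1/C$ in absolute value.
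By the Davis--Kahan theorem, $\hat R=R+O(\beta)$ up to the order and signs of the columns.

Consequently, for a scale and permutation matrix $P$,
\[
\hat\sbb=P\sum_iL^i\xb^i=(I+O(\beta))(\sbb+\eb_{\hat L}).
\]
The covariance of $\eb_{\hat L}$ is $O(1/m)$, so
\[
\EE(\hat s_j-s_j)^2\le(1+C/n)\risk_j^*+C\beta/m+C\beta^2\|\sbb\|^2 .
\]
Finally $\risk_j^*\ge1/(Bm)$, and both $\beta$ and $m\beta^2$ are at most $4/\min\{m,n\}$. \qed

\end{document}
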